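\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumerate,cite,hyperref}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\gph{\mathrm{gph}\,}
\def\dist{\mathrm{dist}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\J{\mathcal{J}}

\begin{document}

\title{Second-Order Optimality Conditions for Sparse Optimization Problems without Lipschitz Gradients: Exact H\"older Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact H\"older thresholds for second-order optimality conditions}
\institute{}
\maketitle

\begin{abstract}
This paper studies second-order optimality conditions, expressed through the limiting second-order subdifferential of the Lagrangian, for sparse optimization problems whose data need not have Lipschitz gradients. We extend the $C^{1,1}$ conditions of Huyen, Jiao and Tuyen for equality and inequality constraints to $C^1$ data, and determine exactly how much H\"older regularity allows them to be tested on critical directions alone. Under metric subregularity, the necessary condition holds for all $C^{1,\alpha}$ problems whose Lagrange multipliers have at most $m$ minimal supports if and only if $\alpha>\alpha_m$. Here $\alpha_1=\alpha_2=\sqrt2-1$, and the $\alpha_m$ are explicit algebraic numbers increasing to $1/2$. The sufficient condition is valid if and only if $\alpha>1/2$. Counterexamples are constructed at every critical exponent, and the results are applied to sparse multiobjective problems.
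\end{abstract}
\keywords{Sparse optimization \and second-order optimality conditions \and limiting second-order subdifferential \and H\"older continuous gradient \and metric subregularity}
\subclass{90C46 \and 90C30 \and 49J52 \and 49J53 \and 90C29}

\section{Introduction}

Many models in regression, signal recovery and portfolio selection ask for a minimizer with few nonzero entries. They lead to the problem
\[
\min f(x)\ \ \text{s.t.}\ \ g(x)\le 0,\ h(x)=0,\ \|x\|_0\le s,
\]
where $\|x\|_0$ counts the nonzero entries of $x\in\R^n$. Stationarity notions for sparsity constraints were studied by Beck and Eldar \cite{BE}. Second-order conditions for $C^2$ data were obtained by Pan, Xiu and Fan \cite{PXF} and by Bucher and Schwartz \cite{BS}, among others.

\medskip
For $C^{1,1}$ data, the Hessian has to be replaced by a generalized one, an idea that goes back to Hiriart-Urruty, Strodiot and Nguyen \cite{HSN}. An and Tuyen \cite{AT} used the limiting second-order subdifferential $\partial^2L$ of the Lagrangian in nonlinear programming, and Huyen, Jiao and Tuyen \cite{HJT} developed this approach for sparse problems. Their necessary conditions \cite[Theorems 3.1 and 3.4]{HJT} assume linear independence of constraint gradients at a local solution $\bar x$. They give, for each critical direction $u$,
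\begin{equation}\label{old}
\langle z,u\rangle\ge0\quad\text{for some } z\in\partial^2L(\bar x,\lambda,\mu)(u).
\end{equation}
Their sufficient condition \cite[Theorem 4.1]{HJT} asks for strict inequality for all such $z$ when $u\neq0$. The sequel \cite{HJT2} treats constraints of the form $\|g(x)\|_0\le s$ under the Abadie condition, again with $C^{1,1}$ data. The case of $C^1$ data is posed as an open problem in \cite[Section 6]{HJT}.

\medskip
Several results of other kinds are known below $C^{1,1}$. Chieu, Lee and Yen \cite{CLY}, An and Yen \cite{AY}, and An, Xu and Yen \cite{AXY} obtained necessary conditions for $C^1$ objectives through the Fr\'echet second-order subdifferential at $\bar x$, which may be empty. Khanh et al.\ \cite{KKMP} treated prox-regular objectives. Other approaches to $C^1$ data use approximate Hessians \cite{JW}, second-order directional derivatives \cite{GI}, or second-order characterizations of pseudoconvexity \cite{NZ}. The abstract theory of Levitin, Milyutin and Osmolovskii \cite{LMO} works with values of the Lagrangian. To our knowledge, the amount of smoothness that a condition of type \eqref{old} requires has not been determined. The question arises as soon as the data contain a term $\sum_i|x_i|^{1+\alpha}$ with $0<\alpha<1$.

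\medskip
One adjustment is unavoidable. For $\varphi(x)=\pm|x|^{1+\alpha}$ on $\R$ with $0<\alpha<1$, the graph of $\varphi'$ is a $C^1$ curve with a vertical tangent at the origin. Hence $\partial^2\varphi(0)(u)=\emptyset$ for $u\ne0$, whether the origin is a minimizer or a maximizer. We therefore let the base point move, in the spirit of Cominetti and Correa \cite{CC}, and study the condition
\begin{equation}\label{new}
\liminf_{k\to\infty}\langle z_k,u\rangle\ge0\quad\text{for some } x_k\to\bar x,\ z_k\in\partial^2L(x_k,\lambda,\mu)(u).
\end{equation}
For $C^{1,1}$ data, \eqref{new} is equivalent to \eqref{old}.

\medskip
Our main result gives the exact range of validity of \eqref{new}. Assume metric subregularity on a coordinate subspace through $\bar x$, and suppose that the corresponding multipliers $\lambda$ have at most $m$ minimal supports. Then every critical direction in that subspace admits a multiplier satisfying \eqref{new}, provided that the data are of class $C^{1,\alpha}$ with $\alpha>\alpha_m$, where
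\[
\alpha_1=\alpha_2=\sqrt2-1,\quad \alpha_3\approx0.4190,\quad \alpha_4\approx0.4347,\quad \alpha_5\approx0.4503,\quad \alpha_m\uparrow\tfrac12
\]
(Theorem \ref{T-nec}). For every $m$, the statement is false when $\alpha\le\alpha_m$ (Theorem \ref{T-sharp}). The corresponding sufficient condition has a different threshold: it is valid for $\alpha>1/2$ and fails at $\alpha=1/2$, even with a unique multiplier (Theorem \ref{T-suf} and Example \ref{E-suf}). Both conditions hold for arbitrary $C^1$ data if the direction is also allowed to move off the critical cone.

\medskip
The versions with moving directions rest on a mean value inequality, and a direct Taylor estimate handles fixed directions when $\alpha>1/2$. The main work concerns $\alpha\le1/2$, where the Taylor error is no longer negligible at second order and optimality must be used at many scales simultaneously.

\medskip
Section \ref{S2} collects the tools from generalized differentiation. Necessary conditions and their sharpness are proved in Section \ref{S3}, and sufficient conditions in Section \ref{S4}. Section \ref{S5} deals with multiobjective problems, and Section \ref{S6} concludes.

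\section{Preliminaries}\label{S2}

The space $\R^n$ carries its Euclidean structure and has standard basis $e_1,\dots,e_n$. The support of a vector $x$ is $\Gamma(x):=\{i: x_i\ne0\}$. For $J\subset\{1,\dots,n\}$, put $\R^n_J:=\mathrm{span}\{e_i:i\in J\}$, and let $\nabla_J\varphi$ be the orthogonal projection of $\nabla\varphi$ onto $\R^n_J$. The letter $C$ denotes positive constants that may change from line to line.

Let $0<\alpha\le1$. A function $\varphi$ is of {\em class $C^{1,\alpha}$ around $\bar x$} if $\nabla\varphi$ is $\alpha$-H\"older continuous on a ball centered at $\bar x$. If $H$ is the H\"older constant and $x,x+w$ lie in this ball, then
\begin{equation}\label{taylor}
|\varphi(x+w)-\varphi(x)-\langle\nabla\varphi(x),w\rangle|\le H\|w\|^{1+\alpha}.
\end{equation}

\begin{definition}[{\normalfont see \cite{M}}]\rm Let $x\in X\subset\R^n$.
\begin{enumerate}[\rm(i)]
\item The {\em contingent cone} $T_X(x)$ consists of the limits of sequences $u_k$ such that $x+t_ku_k\in X$ for some $t_k\downarrow0$.
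\item The {\em Fr\'echet normal cone} $\widehat N_X(x)$ consists of the vectors $v$ such that $\langle v,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in X$. The {\em limiting normal cone} $N_X(x)$ consists of the limits of sequences $v_k\in\widehat N_X(x_k)$ with $X\ni x_k\to x$.
\item The {\em Fr\'echet subdifferential} $\widehat\partial F(x)$ of $F\colon\R^n\to\R$ consists of the vectors $z$ such that $\langle z,x'-x\rangle\le F(x')-F(x)+o(\|x'-x\|)$.
\item The {\em limiting second-order subdifferential} of a $C^1$ function $\varphi$ is
\[
\partial^2\varphi(x)(u):=\{z:(z,-u)\in N_{\gph\nabla\varphi}(x,\nabla\varphi(x))\}.
\]
\end{enumerate}
\end{definition}

We use three standard consequences of these definitions.

\begin{proposition}\label{P-basic}
Let $\varphi\colon\R^n\to\R$ be of class $C^1$.
\begin{enumerate}[\rm(i)]
\item $\widehat\partial\langle u,\nabla\varphi\rangle(x)\subset\partial^2\varphi(x)(u)$ for all $x$ and $u$.
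\item The set $\{(x,u,z):z\in\partial^2\varphi(x)(u)\}$ is closed.
\item If $\nabla\varphi$ is $\ell$-Lipschitz around $x$, then $\|z\|\le\ell\|u\|$ for $z\in\partial^2\varphi(x)(u)$.
\end{enumerate}
\end{proposition}

The next lemma takes the place of the Taylor formula for $C^{1,1}$ functions.

\begin{lemma}\label{L-conc}
Let $\varphi\colon\R^n\to\R$ be of class $C^1$, let $U$ be open and convex, and let $u\in\R^n\setminus\{0\}$ and $c\in\R$. Suppose that $\langle z,u\rangle\le c$ (resp., $\ge c$) whenever $x\in U$ and $z\in\widehat\partial\langle u,\nabla\varphi\rangle(x)$. Then, for each $x\in U$, the function $t\mapsto\varphi(x+tu)-\frac c2t^2$ is concave (resp., convex) on $\{t:x+tu\in U\}$.
\end{lemma}
\begin{proof}
The function $F:=\langle u,\nabla\varphi\rangle$ is continuous. For distinct $a,b\in U$, the approximate mean value theorem \cite[Theorem 3.49]{M} gives $x_k$ converging to a point of $[a,b]$ and $z_k\in\widehat\partial F(x_k)$ such that
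\[
F(b)-F(a)\le\liminf_{k\to\infty}\langle z_k,b-a\rangle.
\]
In the first case, take $b=a+\tau u$ with $\tau>0$ to get $F(a+\tau u)-F(a)\le c\tau$. In the second, take $b=a-\tau u$ to get $F(a)-F(a-\tau u)\ge c\tau$. Thus the derivative $F(x+tu)-ct$ is nonincreasing (resp., nondecreasing) in $t$. \qed
\end{proof}

Our counterexamples are saddle functions, and the following lemma controls their second-order subdifferentials at every point.

\begin{lemma}\label{L-saddle}
Let $\varphi\colon\R^n\to\R$ be of class $C^1$, and suppose that $\varphi(x)+x_1^2$ is concave in $x_1$ and convex in $(x_2,\dots,x_n)$. Then, for all $x\in\R^n$ and $v\in\R e_1$,
\[
\langle z,v\rangle\le-2\|v\|^2\ \ \forall z\in\partial^2\varphi(x)(v),\qquad
\langle z,v\rangle\ge2\|v\|^2\ \ \forall z\in\partial^2(-\varphi)(x)(v).
\]
\end{lemma}
\begin{proof}
Put $P:=\mathrm{diag}(-1,1,\dots,1)$ and $T(x):=P(\nabla\varphi(x)+2x_1e_1)$. The gradient inequalities in the two groups of variables show that $T$ is monotone. Being continuous, it is maximal monotone. By \cite[Theorem 2.1]{PR}, every limiting normal $(z',-v')$ to the graph of a maximal monotone mapping satisfies $\langle z',v'\rangle\ge0$.

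If $z\in\partial^2\varphi(x)(v)$, a linear change of variables shows that $(z+2v,-Pv)$ is a limiting normal to $\gph T$. Since $Pv=-v$, we obtain $\langle z+2v,v\rangle\le0$. The second inequality follows from $\partial^2(-\varphi)(x)(v)=\partial^2\varphi(x)(-v)$. \qed
\end{proof}

\section{Second-Order Necessary Optimality Conditions}\label{S3}

Let $f\colon\R^n\to\R$, $g\colon\R^n\to\R^p$ and $h\colon\R^n\to\R^q$ be of class $C^1$, and let $0<s<n$ be an integer. With $\Phi:=\{x:g(x)\le0,\ h(x)=0\}$, our problem is
\begin{equation}\label{SP}
\min f(x)\ \ \text{s.t.}\ \ x\in\Omega:=\{x\in\Phi:\|x\|_0\le s\}.\tag{SP}
\end{equation}
Its Lagrangian is $L(x,\lambda,\mu):=f(x)+\langle\lambda,g(x)\rangle+\langle\mu,h(x)\rangle$. All derivatives and subdifferentials of $L$ are taken in $x$. For $\bar x\in\Omega$, consider the inequality
\begin{equation}\label{growth}
f(x)\ge f(\bar x)+\frac c2\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ near }\bar x.
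\end{equation}
The point $\bar x$ is a {\em local optimal solution} if \eqref{growth} holds with $c=0$, and an {\em isolated local solution of order $2$} if it holds with some $c>0$.

Put $I(x):=\{i:g_i(x)=0\}$ and $\J(\bar x):=\{J\supset\Gamma(\bar x):|J|=s\}$. Near $\bar x$, the set $\Omega$ is the union of the sets $\Omega_J:=\Phi\cap\R^n_J$ with $J\in\J(\bar x)$. Each has its own multiplier set and critical cone:
\begin{align*}
\Lambda_J(\bar x)&:=\{(\lambda,\mu)\in\R^p_+\times\R^q:\Gamma(\lambda)\subset I(\bar x),\ \nabla_JL(\bar x,\lambda,\mu)=0\},\\
\C_J(\bar x)&:=\{u\in\R^n_J:\langle\nabla f(\bar x),u\rangle\le0,\ \nabla h(\bar x)u=0,\\
&\hspace{4.5cm}\langle\nabla g_i(\bar x),u\rangle\le0\ \ \forall i\in I(\bar x)\}.
\end{align*}

\begin{definition}\rm Let $\bar x\in\Omega$ and $J\in\J(\bar x)$.
\begin{enumerate}[\rm(i)]
\item The {\em metric subregularity constraint qualification} (MSCQ) holds at $\bar x$ for $J$ if there is $\kappa>0$ such that, for all $x\in\R^n_J$ near $\bar x$,
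\[
\dist(x,\Omega_J)\le\kappa V(x),\qquad V(x):=\sum_i\max\{g_i(x),0\}+\sum_j|h_j(x)|.
\]
\item A finite set $\B\subset\Lambda_J(\bar x)$ is {\em basic} if, for each $(\lambda,\mu)\in\Lambda_J(\bar x)$, there is $(\lambda',\mu')\in\B$ with $\Gamma(\lambda')\subset\Gamma(\lambda)$.
\end{enumerate}
\end{definition}

\begin{remark}\rm
As is well known, the MSCQ holds if the constraints are affine, or if their restrictions to $\R^n_J$ satisfy the Mangasarian--Fromovitz condition (MFCQ).

Basic sets always exist, and their least cardinality is the number of inclusion-minimal supports $\Gamma(\lambda)$. If $\Lambda_J(\bar x)$ is bounded, its vertices form a basic set. If there are no inequality constraints, any single multiplier forms one.
\end{remark}

\subsection{The Critical Exponents and the Main Theorem}

For an integer $m\ge1$ and $0<\alpha\le1$, put
\begin{equation}\label{Theta}
\Theta_m(\alpha):=\min_{\rho\ge1}\big[\alpha(1+\alpha)\rho+\alpha\max\{\rho^{1-m},\alpha\}\big].
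\end{equation}

\begin{proposition}\label{P-alpha}
The function $\Theta_m$ is strictly increasing, and $\Theta_m(\alpha)=1$ has a unique solution $\alpha_m$. The sequence $(\alpha_m)$ is nondecreasing, lies in $[\sqrt2-1,\frac12)$, and tends to $\frac12$. One has $\alpha_1=\alpha_2=\sqrt2-1$, and for $m\ge3$ the number $\alpha_m$ is the root in $(0,1)$ of
\[
\begin{cases}
m^m\alpha^m(1+\alpha)^{m-1}=(m-1)^{m-1}&\text{if } m=3,4,\\
\alpha^{m-2}=(1-\alpha)^{m-1}&\text{if } m\ge5.
\end{cases}
\]
If $m\ge3$ and $\alpha<1$, the minimum in \eqref{Theta} is attained at some $\rho>1$.
\end{proposition}
\begin{proof}
Comparison with $\rho=1$ shows that the minimum may be taken over $[1,2]$. Hence $\Theta_m$ is continuous and strictly increasing. For $\alpha<1$ we have
\[
\alpha+2\alpha^2<\Theta_m(\alpha)\le2\alpha+\alpha^2,
\]
and $\Theta_m(\alpha)\downarrow\alpha+2\alpha^2$ as $m\to\infty$. For $m\le2$, the bracket in \eqref{Theta} increases with $\rho$, so the upper bound is attained. It remains to prove the assertions for $m\ge3$.

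Let $m\ge3$ and $\alpha<1$. The bracket is minimized at $\min\{\rho_*,\bar\rho\}>1$, where
\[
\rho_*:=\Big(\frac{m-1}{1+\alpha}\Big)^{1/m},\qquad\bar\rho:=\alpha^{-1/(m-1)}.
\]
If $\alpha$ solves the first equation, then $\alpha\rho_*^{1-m}=1/m$ and $\alpha(1+\alpha)\rho_*=1-1/m$. In this case $\rho_*\le\bar\rho$ is equivalent to $m\alpha^2\le1$, which holds for $m=3,4$ because the root is less than $1/2$.

If $\alpha$ solves the second equation, then $\bar\rho=(1-\alpha)/\alpha$ and the bracket equals $1$ at $\bar\rho$. Now $\bar\rho\le\rho_*$ is equivalent to $m\alpha^2\ge1$. This holds for $m\ge5$, because the root increases with $m$ and exceeds $0.45$ for $m=5$. \qed
\end{proof}

\begin{theorem}\label{T-nec}
Let $\bar x\in\Omega$ satisfy \eqref{growth} with $c\ge0$, and let the MSCQ hold at $\bar x$ for $J\in\J(\bar x)$. Then $\Lambda_J(\bar x)\ne\emptyset$. Let $\B\subset\Lambda_J(\bar x)$ be a basic set with $m$ elements, and let $u\in\C_J(\bar x)$.
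\begin{enumerate}[\rm(i)]
\item There are $(\lambda,\mu)\in\B$ and sequences $x_k\to\bar x$, $\R^n_J\ni u_k\to u$ and
\[
z_k\in\widehat\partial\langle u_k,\nabla L(\cdot,\lambda,\mu)\rangle(x_k)\subset\partial^2L(x_k,\lambda,\mu)(u_k)
\]
such that $\liminf_{k\to\infty}\langle z_k,u_k\rangle\ge c\|u\|^2$.
\item If $f,g,h$ are of class $C^{1,\alpha}$ around $\bar x$ with $\alpha>\alpha_m$, then {\rm(i)} holds with $u_k=u$ for all $k$. The same is true for every $f$ of class $C^1$ if $g,h$ are of class $C^{1,1}$ around $\bar x$.
\item In either case of {\rm(ii)}, suppose also that the scalar function $\langle u,\nabla L(\cdot,\lambda,\mu)\rangle$ is Lipschitz around $\bar x$ for each $(\lambda,\mu)\in\B$. Then $\langle z,u\rangle\ge c\|u\|^2$ for some $(\lambda,\mu)\in\B$ and some $z\in\partial^2L(\bar x,\lambda,\mu)(u)$.
\end{enumerate}
\end{theorem}

In particular, (ii) applies to all $C^{1,1/2}$ data, whatever the multiplier set. The proof needs two lemmas. The first produces feasible points close to a critical ray that satisfy complementarity with an exact multiplier at $\bar x$. It uses a norm perturbation, as in Ekeland's variational principle.

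\begin{lemma}\label{L-arc}
Let $\bar x$ be a local optimal solution at which the MSCQ holds for $J\in\J(\bar x)$. Then $\Lambda_J(\bar x)\ne\emptyset$. Let $\B$ be a basic set and $u\in\C_J(\bar x)$, and put
\[
G:=(g,h),\qquad\Delta(t):=\|G(\bar x+tu)-G(\bar x)-t\nabla G(\bar x)u\|.
\]
There is $R>0$ such that, for every small $t>0$, some $x_t\in\Omega_J$ and some $(\lambda,\mu)\in\B$, depending on $t$, satisfy
\[
\|x_t-\bar x-tu\|\le R\Delta(t)\quad\text{and}\quad L(x_t,\lambda,\mu)=f(x_t).
\]
\end{lemma}
\begin{proof}
Let $\ell$ be a Lipschitz constant of $f$ around $\bar x$. Suppose that a point $\tilde x\in\Omega_J$ close to $\bar x$ is a local minimizer on $\Omega_J$ of $f+\eta\|\cdot-y\|$, where $y\in\R^n_J$ and $0\le\eta\le1$. By exact penalization \cite[Proposition 2.4.3]{Cl} and the MSCQ, it is a local minimizer on $\R^n_J$ of $f+\eta\|\cdot-y\|+(\ell+1)\kappa V$. The sum rule for generalized gradients gives $\lambda\ge0$ and $\mu$, with entries bounded in absolute value by $(\ell+1)\kappa$, such that
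\begin{equation}\label{akkt}
\Gamma(\lambda)\subset I(\tilde x),\qquad\|\nabla_JL(\tilde x,\lambda,\mu)\|\le\eta.
\end{equation}
Taking $\tilde x=\bar x$ and $\eta=0$ gives some $(\bar\lambda,\bar\mu)\in\Lambda_J(\bar x)$. Put $\bar L:=L(\cdot,\bar\lambda,\bar\mu)$.

For $I\subset I(\bar x)$, let $Q_I$ be the convex cone generated by $\nabla_Jg_i(\bar x)$, $i\in I$, and $\pm\nabla_Jh_j(\bar x)$, $1\le j\le q$. These cones are closed and finite in number. We can therefore fix $\eta\in(0,1]$ such that, for all $I\subset I(\bar x)$,
\begin{equation}\label{gap}
\dist(-\nabla_Jf(\bar x),Q_I)\le2\eta\ \Longrightarrow\ -\nabla_Jf(\bar x)\in Q_I.
\end{equation}
Fix also a closed ball $U\subset\R^n_J$ centered at $\bar x$ on which $\|\nabla_J\bar L\|\le\eta/2$.

Since $u\in\C_J(\bar x)$, we have $V(\bar x+tu)\le C\Delta(t)$ for small $t$. The MSCQ gives $y_t\in\Omega_J\cap U$ with $\|y_t-\bar x-tu\|\le C\Delta(t)$. Moreover,
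\[
0\ge\langle\nabla f(\bar x),u\rangle=-\langle\bar\lambda,\nabla g(\bar x)u\rangle\ge0
\]
and $\langle\bar\lambda,g(\bar x)\rangle=0$. Hence $|\langle\bar\lambda,g(y_t)\rangle|\le C\Delta(t)$.

Let $x_t$ minimize $f+\eta\|\cdot-y_t\|$ over the compact set $\Omega_J\cap U$. Since $\langle\bar\lambda,g(x_t)\rangle\le0$,
\begin{align*}
\eta\|x_t-y_t\|\le f(y_t)-f(x_t)&\le\bar L(y_t)-\bar L(x_t)-\langle\bar\lambda,g(y_t)\rangle\\
&\le\frac\eta2\|x_t-y_t\|+C\Delta(t).
\end{align*}
This proves the distance estimate.

In particular, $x_t\to\bar x$. For small $t$, the point $x_t$ is interior to $U$ and $I(x_t)\subset I(\bar x)$. Apply \eqref{akkt} at $\tilde x=x_t$. The multipliers are bounded uniformly in $t$ and the gradients are continuous, so $\dist(-\nabla_Jf(\bar x),Q_{I(x_t)})\le2\eta$ for small $t$. By \eqref{gap}, some $(\lambda,\mu)\in\Lambda_J(\bar x)$ has $\Gamma(\lambda)\subset I(x_t)$. Since $\B$ is basic, this multiplier can be chosen in $\B$, and then $L(x_t,\lambda,\mu)=f(x_t)$. \qed
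\end{proof}

The second lemma is the source of the exponents $\alpha_m$. Its first step uses the dyadic summation behind Marchaud's inequality \cite[Chapter 2]{DL}. Its last step uses the arithmetic--geometric mean inequality in a way familiar from the oscillation theory of delay difference equations \cite{LPS}.

\begin{lemma}\label{L-key}
Let $E$ be a Euclidean space, $U\subset E$ an open ball centered at $0$, $u\in E\setminus\{0\}$, $\delta>0$ and $\alpha_m<\alpha\le1$. Let $\varphi_1,\dots,\varphi_m\colon U\to\R$ have $\alpha$-H\"older gradients, with $\varphi_i(0)=0$ and $\nabla\varphi_i(0)=0$. Suppose that, for all $i$ and all $w\in U$, the function $t\mapsto\varphi_i(w+tu)+\delta t^2$ is concave on its domain. Then, for each $R>0$, there are arbitrarily small $t>0$ such that
\[
\max_{1\le i\le m}\varphi_i(tu+w)<0\quad\text{whenever }\|w\|\le Rt^{1+\alpha}.
\]
\end{lemma}
\begin{proof}
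Let $H$ be a common H\"older constant, and put
\[
\theta:=\frac{\alpha}{1+\alpha},\qquad D_i(t):=-\varphi_i(tu),\qquad a_i(t):=\nabla\varphi_i(tu).
\]
For small $t\ge0$, the function $D_i$ is convex and $\delta t^2\le D_i(t)\le Ct^{1+\alpha}$. Fix a large integer $k_*$, and define $b_i(k)$ for integers $k\ge k_*$ by
\[
D_i(2^{-k})=2^{-k-b_i(k)}.
\]
Since $D_i(t)/t$ is nondecreasing in $t$,
\begin{equation}\label{b}
b_i\text{ is nondecreasing},\qquad\alpha k-C\le b_i(k)\le k+C.
\end{equation}

{\em Step 1: the gradient along the ray.} For small $t>0$ and small $w$, concavity and \eqref{taylor} give
\begin{align*}
0&\ge\varphi_i(tu+w)-2\varphi_i(\tfrac t2u+w)+\varphi_i(w)\\
&\ge-D_i(t)+2D_i(\tfrac t2)+\langle a_i(t)-2a_i(\tfrac t2),w\rangle-4H\|w\|^{1+\alpha}.
\end{align*}
Discard the positive term $2D_i(t/2)$ and maximize over the sphere $\|w\|=D_i(t)^{1/(1+\alpha)}$, whose radius is $O(t)$. The result is
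\[
\|a_i(t)-2a_i(\tfrac t2)\|\le(1+4H)D_i(t)^\theta.
\]
Take $t=2^{-l}$, multiply by $2^l$, and sum over $k_*\le l<k$. After absorbing the fixed term $2^{k_*}\|a_i(2^{-k_*})\|$ into the constant, we obtain
\begin{equation}\label{grad}
2^k\|a_i(2^{-k})\|\le Ck\max_{k_*\le l<k}2^{(1-\theta)l-\theta b_i(l)}\qquad(k>k_*).
\end{equation}

{\em Step 2: a relation between two scales.} Suppose that the conclusion fails for some $R$. By \eqref{taylor}, for each small $t$ there is $i$ such that
\[
D_i(t)\le Rt^{1+\alpha}\|a_i(t)\|+Ct^{(1+\alpha)^2}.
\]
Since $\alpha>\sqrt2-1$, we have $(1+\alpha)^2>2$, so the last term is at most $D_i(t)/2$ for small $t$. Put $t=2^{-k}$ and use \eqref{grad}. For each large $k$, we find $i$ and $l\in[k_*,k)$ with
\[
2^{-k-b_i(k)}\le Ck\,2^{-(2+\alpha)k+(1-\theta)l-\theta b_i(l)}.
\]
Taking logarithms and multiplying by $1+\alpha$ gives
\begin{equation}\label{two}
\alpha(1+\alpha)k+(1+\alpha)(k-b_i(k))+\alpha b_i(l)\le l+C\log k.
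\end{equation}
As $\alpha(1+\alpha)>2-\sqrt2>\frac12$, relations \eqref{b} and \eqref{two} force $l\ge k/2$ for large $k$.

\smallskip
{\em Step 3: a chain of scales.} Fix an integer $N\ge1$. Starting from a large $k_N$, apply Step 2 successively $N$ times. This yields integers $k_0<\dots<k_N$ with $k_{j+1}\le2k_j$, and indices $i_0,\dots,i_{N-1}$, such that \eqref{two} holds for $(k,l,i)=(k_{j+1},k_j,i_j)$.

Let $k_N\to\infty$. Along a subsequence, the indices $i_j$ are constant and the limits
\[
\sigma_j:=\lim\frac{k_j}{k_0},\qquad\pi_i(j):=\lim\frac{b_i(k_j)}{k_0}
\]
exist. We have $1=\sigma_0\le\dots\le\sigma_N$. By \eqref{b}, $\pi_i(j)$ is nondecreasing in $j$ and $\alpha\sigma_j\le\pi_i(j)\le\sigma_j$. With $\varepsilon_j:=\sigma_{j+1}-\pi_{i_j}(j+1)\ge0$, inequality \eqref{two} becomes
\begin{equation}\label{chain}
\alpha(1+\alpha)\frac{\sigma_{j+1}}{\sigma_j}+(1+\alpha)\frac{\varepsilon_j}{\sigma_j}+\alpha\frac{\pi_{i_j}(j)}{\sigma_j}\le1\qquad(0\le j<N).
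\end{equation}

{\em Step 4: averaging.} Put $\rho:=\sigma_N^{1/N}\ge1$. This is the geometric mean of the ratios $\sigma_{j+1}/\sigma_j$. Averaging \eqref{chain} and using $\pi_i(j)\ge\alpha\sigma_j$, we get
\begin{equation}\label{av1}
\alpha(1+\alpha)\rho+\alpha^2\le1.
\end{equation}

For a second estimate, we follow the repeated occurrences of each index. If $i_j$ has occurred before, let $j'<j$ be its latest earlier position and put $\tau_j:=\sigma_{j'+1}$. Then $\pi_{i_j}(j)\ge\pi_{i_j}(j'+1)=\tau_j-\varepsilon_{j'}$, and so
\[
\frac{\pi_{i_j}(j)}{\sigma_j}\ge\frac{\tau_j}{\sigma_j}-\frac{\varepsilon_{j'}}{\sigma_{j'}}.
\]
At the other positions, of which there are at most $m$, put $\tau_j:=1$. There $\pi_{i_j}(j)/\sigma_j\ge\tau_j/\sigma_j-1$. Insert these bounds into \eqref{chain} and sum. Since $j\mapsto j'$ is injective, the terms containing the $\varepsilon_j$ have a nonnegative sum. Thus
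\begin{equation}\label{sum}
\alpha(1+\alpha)\sum_{j<N}\frac{\sigma_{j+1}}{\sigma_j}+\alpha\sum_{j<N}\frac{\tau_j}{\sigma_j}\le N+m.
\end{equation}
For each $i$, the product of $\sigma_{j+1}/\tau_j$ over the positions with $i_j=i$ telescopes and is at most $\sigma_N$. Consequently,
\[
\prod_{j<N}\frac{\tau_j}{\sigma_j}=\sigma_N\prod_{j<N}\frac{\tau_j}{\sigma_{j+1}}\ge\sigma_N^{1-m}.
\]
The arithmetic--geometric mean inequality, applied to both sums in \eqref{sum}, now gives
\[
\alpha(1+\alpha)\rho+\alpha\rho^{1-m}\le1+\frac mN.
\]
Together with \eqref{av1}, this shows that $\Theta_m(\alpha)\le1+m/N$. Since $N$ is arbitrary, $\Theta_m(\alpha)\le1$, which contradicts $\alpha>\alpha_m$. \qed
\end{proof}

\noindent{\em Proof of Theorem \ref{T-nec}.}
Lemma \ref{L-arc} gives $\Lambda_J(\bar x)\ne\emptyset$. For $u=0$, take $x_k=\bar x$ and $u_k=z_k=z=0$. Let $u\ne0$, and let $L_1,\dots,L_m$ be the Lagrangians associated with the elements of $\B$. On $E:=\R^n_J$, define
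\[
\varphi_i(w):=L_i(\bar x+w)-f(\bar x)-\frac c2\|w\|^2.
\]
Each $\varphi_i$ vanishes at $0$, together with its gradient in $E$. By Lemma \ref{L-arc} and \eqref{growth}, for every small $t>0$ there is $w_t\in E$ such that
\begin{equation}\label{contra}
\|w_t\|\le R\Delta(t)\quad\text{and}\quad\max_i\varphi_i(tu+w_t)\ge0.
\end{equation}

(i) Suppose that the assertion fails. Since $\B$ is finite, there is $\delta>0$ such that
\begin{equation}\label{neg}
\langle z,v\rangle\le c\|v\|^2-2\delta\quad\text{for all } i,\ \|x-\bar x\|<\delta,\ z\in\widehat\partial\langle v,\nabla L_i\rangle(x),
\end{equation}
whenever $v\in E$ and $\|v-u\|<\delta$. As $\Delta(t)=o(t)$, this applies to $v=u+w_t/t$ for small $t$. Lemma \ref{L-conc} then gives $\varphi_i(tv)\le-\delta t^2$ for all $i$, contrary to \eqref{contra}.

(ii) If the assertion fails, then \eqref{neg} holds for $v=u$ and some $\delta>0$. By Lemma \ref{L-conc}, each function $t\mapsto\varphi_i(w+tu)+\delta t^2$ is concave on the interval where $\|w+tu\|<\delta$. For $C^{1,\alpha}$ data we have $\Delta(t)=O(t^{1+\alpha})$, and Lemma \ref{L-key} contradicts \eqref{contra}. If $g,h$ are of class $C^{1,1}$, then $\|w_t\|=O(t^2)$. Continuity of $\nabla\varphi_i$ at $0$ gives
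\[
\varphi_i(tu+w_t)=\varphi_i(tu)+o(t^2)\le-\delta t^2+o(t^2),
\]
which also contradicts \eqref{contra}.

(iii) The vectors $z_k$ from (ii) are Fr\'echet subgradients of one function that is Lipschitz around $\bar x$, so they are bounded. By Proposition \ref{P-basic}(ii), any cluster point $z$ has the required properties. \qed

\begin{corollary}\label{C-licq}
Let $\bar x\in\Omega$ satisfy \eqref{growth} with $c\ge0$, and let $f,g,h$ be of class $C^{1,\alpha}$ around $\bar x$ with $\alpha>\sqrt2-1$. Let $J\in\J(\bar x)$, and suppose that $\nabla_Jg_i(\bar x)$, $i\in I(\bar x)$, and $\nabla_Jh_j(\bar x)$, $1\le j\le q$, are linearly independent. Then $\Lambda_J(\bar x)$ has a single element $(\lambda,\mu)$. For each $u\in\C_J(\bar x)$, there are $x_k\to\bar x$ and $z_k\in\partial^2L(x_k,\lambda,\mu)(u)$ with $\liminf_k\langle z_k,u\rangle\ge c\|u\|^2$. If $\alpha=1$, one can take $x_k=\bar x$ and $z_k$ constant.
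\end{corollary}
\begin{proof}
Linear independence gives the MSCQ and uniqueness of the multiplier. Apply Theorem \ref{T-nec} with $m=1$. \qed
\end{proof}

\begin{remark}\rm
Suppose that the active gradients, restricted to $\Gamma(\bar x)$, are linearly independent. Then Corollary \ref{C-licq} applies to every $J\in\J(\bar x)$. The multipliers in \cite[Theorems 3.1 and 3.4]{HJT} belong to every $\Lambda_J(\bar x)$, and the directions there belong to $\bigcup_J\C_J(\bar x)$. Those theorems thus follow from the case $\alpha=1$.

When $\|\bar x\|_0=s$, \cite[Theorem 3.4]{HJT} is stated with independence of the full gradients only, and this is not enough. Take $n=2$, $s=1$, $f(x)=-(x_1-1)^2$ and $h(x)=x_2-(x_1-1)^2$. Then $\bar x=(1,0)$ is an isolated feasible point, $\nabla h(\bar x)\ne0$, and $\mu=0$ is a multiplier. The vector $e_1$ is tangent both to $\Phi$ and to the sparsity set, but $\langle\nabla^2L(\bar x,0)e_1,e_1\rangle=-2$.
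\end{remark}

\subsection{Sharpness of the Exponents}

We begin with a single equality constraint. The example also shows why it matters that the direction is fixed in Theorem \ref{T-nec}(ii).

\begin{example}\label{E-one}\rm
Let $n=3$, $s=2$, $\bar x=(1,1,0)$ and $0<\alpha<1$. With $\xi:=x-\bar x$, put
\[
f(x):=-\xi_1^2+2|\xi_2|^{1+\alpha},\qquad h(x):=\xi_2-|\xi_1|^{1+\alpha}.
\]
The data are of class $C^{1,\alpha}$ around $\bar x$. For $J=\{1,2\}$ we have $\nabla_Jh(\bar x)=e_2$, $\Lambda_J(\bar x)=\{0\}$ and $\C_J(\bar x)=\R e_1$. By Lemma \ref{L-saddle}, $\langle z,e_1\rangle\le-2$ for all $x$ and all $z\in\partial^2f(x)(e_1)$.

If $\alpha>\sqrt2-1$, Theorem \ref{T-nec}(ii) shows that $\bar x$ is not a local optimal solution. Assertion (i) does not detect this: for $x_k=\bar x+e_2/k$ and $u_k=\pm e_1+k^{(\alpha-1)/4}e_2$, one has $\langle\nabla^2f(x_k)u_k,u_k\rangle\to+\infty$.

If $\alpha=\sqrt2-1$, then $f(x)=\xi_1^2\ge\frac12\|\xi\|^2$ for $x\in\Omega$ near $\bar x$. Hence $\bar x$ is an isolated local solution of order $2$, and the conclusion of (ii) fails. So does that of (iii), although $\langle e_1,\nabla f\rangle$ is affine.
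\end{example}

For $m\ge3$, we construct $m$ Lagrangians that take turns in being positive along the constraint curve. Choose an odd nondecreasing $C^2$ function $\chi$ with $\chi(\tau)=\tau$ on $[0,1]$ and $\chi(\tau)=2$ for $\tau\ge3$. Define $\omega$ by $\omega''=2|\chi''|$ and $\omega(0)=\omega'(0)=0$, and put
\[
\psi(\xi_1,\xi_2):=\chi(\xi_1)\chi(\xi_2)-\omega(\xi_1)+\omega(\xi_2).
\]
Then $\psi(-\xi)=\psi(\xi)$, and the first and second derivatives of $\psi$ are bounded. Since $|\chi|\le2$, the function $\psi$ is concave in $\xi_1$ and convex in $\xi_2$. Furthermore,
\begin{equation}\label{psi}
\psi=\xi_1\xi_2\ \text{on }[-1,1]^2,\quad\psi\ge0\ \text{on }[0,1]\times\R_+,\quad\psi\ge-C\xi_1\ \text{on }\R^2_+.
\end{equation}

\begin{lemma}\label{L-bump}
Let $0<\alpha\le\gamma<1$ and $\rho>1$. Put $t_k:=2^{-\rho^k}$ and $r_k:=t_k^{(1+\gamma)/(1+\alpha)}$. For $A\subset\N$, define
\[
\varphi_A(\xi_1,\xi_2):=-\xi_1^2+\sum_{k\in A}r_k^{1+\alpha}\,\psi\Big(\frac{\xi_1}{t_k},\frac{\xi_2}{r_k}\Big).
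\]
Then $\varphi_A$ is an even $C^1$ function on $\R^2$, is of class $C^{1,\alpha}$ around $0$, and vanishes at $0$ together with its gradient. The function $\varphi_A+\xi_1^2$ is concave in $\xi_1$ and convex in $\xi_2$. There is $C_0>0$, independent of $A$, such that for consecutive elements $k<k'$ of $A$,
\begin{equation}\label{lower}
\varphi_A(\xi_1,\xi_2)\ge-\xi_1^2+\frac{r_k^\alpha}{t_k}\xi_1\xi_2-C_0t_{k'}^\gamma\xi_1\quad\text{on }[0,t_k]\times[0,r_k].
\end{equation}
\end{lemma}
\begin{proof}
We have $r_k\le t_k$, and the ratios $t_{k+1}/t_k$ and $r_{k+1}/r_k$ are at most $2^{1-\rho}<1$. The $k$-th term of the series vanishes at $0$ together with its gradient. Its gradient is bounded by $Cr_k^\alpha$ and its Hessian by $Cr_k^{\alpha-1}$. Hence the series defines a $C^1$ function, whose gradients at two points at distance $\tau>0$ differ by at most
\[
C\sum_{r_k\le\tau}r_k^\alpha+C\tau\sum_{r_k>\tau}r_k^{\alpha-1}\le C\tau^\alpha.
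\]
Evenness, concavity and convexity are inherited from $\psi$.

On $[0,t_k]\times[0,r_k]$, apply \eqref{psi} to each term. Those with index $l<k$ are nonnegative, the $k$-th equals $r_k^\alpha\xi_1\xi_2/t_k$, and those with $l\ge k'$ are at least $-Ct_l^\gamma\xi_1$. Summation gives \eqref{lower}. \qed
\end{proof}

\begin{theorem}\label{T-sharp}
For every $m\ge1$, there are a problem \eqref{SP} and an isolated local solution $\bar x$ of order $2$, with $\|\bar x\|_0=s$, such that the following hold for $J=\Gamma(\bar x)$:
\begin{enumerate}[\rm(i)]
\item the data are of class $C^{1,\alpha_m}$ around $\bar x$, and the MFCQ holds at $\bar x$ on $\R^n_J$;
\item $\Lambda_J(\bar x)$ has a basic set with at most $m$ elements, and $\C_J(\bar x)=\R e_1$;
\item $\langle z,e_1\rangle\le-2$ for all $(\lambda,\mu)\in\Lambda_J(\bar x)$, $x\in\R^n$ and $z\in\partial^2L(x,\lambda,\mu)(e_1)$.
\end{enumerate}
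\end{theorem}
\begin{proof}
Example \ref{E-one} covers $m\le2$. Let $m\ge3$ and $\alpha:=\alpha_m$. Choose $\rho>1$ attaining the minimum in \eqref{Theta}, and put $\gamma:=\max\{\rho^{1-m},\alpha\}<1$. Then
\begin{equation}\label{crit}
\alpha(1+\alpha)\rho+\alpha\gamma=1.
\end{equation}
Apply Lemma \ref{L-bump} to the residue classes $A_1,\dots,A_m$ modulo $m$, and put $K:=C_0+2$. We claim that
\begin{equation}\label{claim}
\max_i\varphi_{A_i}(\xi_1,K\xi_1|\xi_1|^\alpha)\ge\xi_1^2\quad\text{for all }\xi_1\text{ near }0.
\end{equation}
By evenness, it suffices to consider $t_{k+1}\le\xi_1\le t_k$ with $k$ large. Since $(1+\alpha)^2\ge2>1+\gamma$, we have $K\xi_1^{1+\alpha}\le r_k$. By \eqref{crit} and the inequality $\gamma\rho^{m-1}\ge1$,
\[
\frac{r_k^\alpha}{t_k}\xi_1^\alpha\ge t_k^{\frac{\alpha(1+\gamma)}{1+\alpha}-1+\alpha\rho}=1,\qquad
t_{k+m}^\gamma=t_{k+1}^{\gamma\rho^{m-1}}\le\xi_1.
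\]
For the class $A_i$ containing $k$, estimate \eqref{lower} with $k'=k+m$ therefore gives the lower bound $(-1+K-C_0)\xi_1^2=\xi_1^2$. This proves \eqref{claim}.

Now let $n=4$, $s=3$, $\bar x=(1,1,1,0)$ and $\xi:=x-\bar x$, and put
\[
f(x):=\xi_3,\qquad g_i(x):=\varphi_{A_i}(\xi_1,\xi_2)-\xi_3,\qquad h(x):=\xi_2-K\xi_1|\xi_1|^\alpha,
\]
where $1\le i\le m$. A feasible point near $\bar x$ has $\xi_4=0$, $|\xi_2|\le|\xi_1|$ and, by \eqref{claim}, $\xi_1^2\le\xi_3\le1$. Hence $f(x)\ge\frac13\|\xi\|^2$, so $\bar x$ is an isolated local solution of order $2$.

At $\bar x$ we have $\nabla f=e_3$, $\nabla g_i=-e_3$ and $\nabla h=e_2$. Thus the MFCQ holds, $\C_J(\bar x)=\R e_1$, and
\[
\Lambda_J(\bar x)=\Big\{(\lambda,0):\lambda\ge0,\ \sum_i\lambda_i=1\Big\},
\]
a simplex with $m$ vertices. For these multipliers $L=\sum_i\lambda_i\varphi_{A_i}(\xi_1,\xi_2)$, and Lemma \ref{L-saddle} gives (iii). \qed
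\end{proof}

These problems are also of class $C^{1,\alpha}$ around $\bar x$ for every $\alpha<\alpha_m$. The range $\alpha>\alpha_m$ in Theorem \ref{T-nec}(ii) is therefore exact.

\section{Second-Order Sufficient Optimality Conditions}\label{S4}

No constraint qualification is needed in this section. The multiplier may depend on both the index set and the direction.

\begin{theorem}\label{T-suf}
Let $\bar x\in\Omega$, and consider either of the following settings:
\begin{enumerate}[\rm(a)]
\item $f,g,h$ are of class $C^1$, and $W_J:=\R^n_J$;
\item $f,g,h$ are of class $C^{1,\alpha}$ around $\bar x$ with $\alpha>\frac12$, and $W_J:=\C_J(\bar x)$.
\end{enumerate}
Suppose that, for each $J\in\J(\bar x)$ and each unit vector $u\in T_{\Omega_J}(\bar x)\cap\C_J(\bar x)$, there are $(\lambda,\mu)\in\Lambda_J(\bar x)$ and $\delta>0$ such that
\begin{equation}\label{ssc}
\begin{gathered}
\langle z,v\rangle\ge\delta\quad\text{for all } z\in\partial^2L(x,\lambda,\mu)(v),\\
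\text{whenever }\|x-\bar x\|<\delta,\ v\in W_J\text{ and }\|v-u\|<\delta.
\end{gathered}
\end{equation}
Then $\bar x$ is an isolated local solution of order $2$.
\end{theorem}
\begin{proof}
Otherwise there are feasible points $x_k=\bar x+t_ku_k$ with $t_k\downarrow0$, $\|u_k\|=1$ and $f(x_k)-f(\bar x)<t_k^2/k$. Passing to a subsequence, we may assume that $u_k\to u$ and that all $x_k$ lie in one set $\Omega_J$ with $J\in\J(\bar x)$.

First-order expansion of $f,g,h$ shows that $u_k$ violates the linear relations defining $\C_J(\bar x)$ by $o(1)$, and by $O(t_k^\alpha)$ in setting (b). Hence $u\in T_{\Omega_J}(\bar x)\cap\C_J(\bar x)$. Take $(\lambda,\mu)$ and $\delta$ as in \eqref{ssc}, and put $\bar L:=L(\cdot,\lambda,\mu)$.

In setting (a), let $v_k:=u_k$. In setting (b), Hoffman's error bound \cite{H} gives $v_k\in\C_J(\bar x)$ with $\|v_k-u_k\|=O(t_k^\alpha)$. Since then $\nabla_J\bar L=O(t_k^\alpha)$ on the segment joining $x_k$ and $\bar x+t_kv_k$,
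\[
\bar L(x_k)-\bar L(\bar x+t_kv_k)=O(t_k^{1+2\alpha})=o(t_k^2).
\]
In both settings, $v_k\in W_J$ and $v_k\to u$. For large $k$, condition \eqref{ssc}, Proposition \ref{P-basic}(i) and Lemma \ref{L-conc} give $\bar L(\bar x+t_kv_k)\ge f(\bar x)+\frac\delta2t_k^2$. Therefore
\[
f(x_k)\ge\bar L(x_k)\ge f(\bar x)+\frac\delta2t_k^2+o(t_k^2),
\]
contrary to the choice of $x_k$. \qed
\end{proof}

\begin{remark}\rm
For $C^{1,1}$ data, Proposition \ref{P-basic}(ii) and (iii) show that \eqref{ssc} holds for some $\delta>0$ if and only if $\langle z,u\rangle>0$ for all $z\in\partial^2L(\bar x,\lambda,\mu)(u)$. The S-stationarity multiplier used in \cite[Theorem 4.1]{HJT} belongs to every $\Lambda_J(\bar x)$, so that theorem is a special case of Theorem \ref{T-suf}.
\end{remark}

Uniqueness of the multiplier does not lower the threshold in (b), as the next example shows.

\begin{example}\label{E-suf}\rm
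In Lemma \ref{L-bump}, take $\alpha=\gamma=\frac12$, $\rho=2$ and $A=\N$, so that $r_k=t_k$ and $t_{k+1}=t_k^2$. Put $K:=C_0+2$. Let $n=3$, $s=2$, $\bar x=(1,1,0)$, $\xi:=x-\bar x$, and
\[
f(x):=-\varphi_\N(\xi_1,\xi_2),\qquad h(x):=\xi_2-K\xi_1|\xi_1|^{1/2}.
\]
The data are of class $C^{1,1/2}$ around $\bar x$. For $J=\{1,2\}$ we have $\nabla_Jh(\bar x)=e_2$, $\Lambda_J(\bar x)=\{0\}$ and $\C_J(\bar x)=\R e_1$. By Lemma \ref{L-saddle},
\[
\langle z,v\rangle\ge2\|v\|^2\quad\text{for all }x\in\R^3,\ v\in\C_J(\bar x),\ z\in\partial^2f(x)(v).
\]
Thus \eqref{ssc} holds with $W_J=\C_J(\bar x)$. However, the points $x_k:=\bar x+(t_k,Kt_k^{3/2},0)$ are feasible, and \eqref{lower} gives $f(x_k)\le-t_k^2<f(\bar x)$ for large $k$. So $\bar x$ is not even a local optimal solution.
\end{example}

The two constructions explain why the thresholds differ. To destroy optimality, it is enough to overcome the curvature of the Lagrangian along one sequence of scales. To create optimality, it must be overcome at every small scale.

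\section{Application to Sparse Multiobjective Optimization}\label{S5}

Let $F=(f_1,\dots,f_d)$ be of class $C^1$, and consider
\begin{equation}\label{SMP}
\mathrm{Min}_{\R^d_+}F(x)\ \ \text{s.t.}\ \ x\in\Omega.\tag{SMP}
\end{equation}
A point $\bar x\in\Omega$ is a {\em local weak efficient solution} if
\[
\max_l\,[f_l(x)-f_l(\bar x)]\ge\frac c2\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ near }\bar x
\]
holds with $c=0$. It is an {\em isolated local efficient solution of order $2$} if this holds with some $c>0$. Put
\[
L^M(x,\nu,\lambda,\mu):=\langle\nu,F(x)\rangle+\langle\lambda,g(x)\rangle+\langle\mu,h(x)\rangle.
\]
Let $\Lambda^M_J(\bar x)$ be the set of $(\nu,\lambda,\mu)\in\R^d_+\times\R^p_+\times\R^q$ such that $\sum_l\nu_l=1$, $\Gamma(\lambda)\subset I(\bar x)$ and $\nabla_JL^M(\bar x,\nu,\lambda,\mu)=0$. Basic sets are defined through the supports of $(\nu,\lambda)$. The cone $\mathcal K_J(\bar x)$ is defined like $\C_J(\bar x)$, with $\langle\nabla f_l(\bar x),u\rangle\le0$ required for all $l$.

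\begin{theorem}\label{T-multi}
Let $F,g,h$ be of class $C^{1,\alpha}$ around $\bar x\in\Omega$.
\begin{enumerate}[\rm(i)]
\item Let $\bar x$ be a local weak efficient solution of \eqref{SMP}, and let the MSCQ hold at $\bar x$ for $J\in\J(\bar x)$. Then $\Lambda^M_J(\bar x)\ne\emptyset$. If $\B$ is a basic set with $m$ elements and $\alpha>\alpha_m$, then for each $u\in\mathcal K_J(\bar x)$ there are $(\nu,\lambda,\mu)\in\B$, $x_k\to\bar x$ and $z_k\in\partial^2L^M(x_k,\nu,\lambda,\mu)(u)$ with $\liminf_k\langle z_k,u\rangle\ge0$.
\item Let $\alpha>\frac12$, and suppose that the hypothesis of Theorem \ref{T-suf}{\rm(b)} holds with $L^M,\Lambda^M_J,\mathcal K_J$ in place of $L,\Lambda_J,\C_J$. Then $\bar x$ is an isolated local efficient solution of order $2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the following instance of \eqref{SP} in the variables $(x,y)\in\R^{n+1}$:
\[
\min y\ \ \text{s.t.}\ \ f_l(x)-f_l(\bar x)+1-y\le0\ \ \forall l,\quad x\in\Phi,\quad\|(x,y)\|_0\le s+1.
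\]
Near $(\bar x,1)$, its sparsity constraint reads $\|x\|_0\le s$. Its index sets at this point are $J\cup\{n+1\}$ with $J\in\J(\bar x)$, and its multiplier sets are $\Lambda^M_J(\bar x)$. For each multiplier, its Lagrangian equals $L^M$ plus a constant. The second-order subdifferential of this Lagrangian at $(x,y)$ in a direction $(u,\tau)$ is therefore $\partial^2L^M(x,\nu,\lambda,\mu)(u)\times\{0\}$. If $\Lambda^M_J(\bar x)\ne\emptyset$, the critical cone is $\mathcal K_J(\bar x)\times\{0\}$.

(i) The point $(\bar x,1)$ is a local optimal solution of this problem. To verify the MSCQ, take $(x,y)\in\R^n_J\times\R$ near $(\bar x,1)$, let $x'$ be a nearest point to $x$ in $\Omega_J$, and put
\[
y':=\max\big\{y,\ 1+\max_l[f_l(x')-f_l(\bar x)]\big\}.
\]
Then $(x',y')$ is feasible. Since $F$ is locally Lipschitz, its distance from $(x,y)$ is at most a constant times the constraint violation at $(x,y)$. Now apply Theorem \ref{T-nec}(ii) to the direction $(u,0)$.

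(ii) Let $(u,\tau)\ne0$ be tangent and critical for $J\cup\{n+1\}$. Since $\langle\nabla f_l(\bar x),u\rangle\le\tau\le0$ for all $l$, we have $0\ne u\in T_{\Omega_J}(\bar x)\cap\mathcal K_J(\bar x)$. The hypothesis provides a multiplier, so $\tau=0$, and \eqref{ssc} holds for the scalar problem. By Theorem \ref{T-suf}, $(\bar x,1)$ is an isolated local solution of order $2$. Taking $y=1+\max_l[f_l(x)-f_l(\bar x)]$ gives the conclusion. \qed
\end{proof}

\begin{remark}\rm
Without inequality constraints, the minimal supports are pairwise incomparable subsets of $\{1,\dots,d\}$. There are at most two for $d=2$ and at most three for $d=3$. Hence (i) holds for $\alpha>\sqrt2-1$ with two objectives, and for $\alpha>\alpha_3$ with three. Both bounds are exact. For the first, repeat the objective of Example \ref{E-one}. For the second, use the objectives $\varphi_{A_1},\varphi_{A_2},\varphi_{A_3}$ and the constraint $h$ from the proof of Theorem \ref{T-sharp}, with $n=3$, $s=2$ and $\bar x=(1,1,0)$.
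\end{remark}

\section{Conclusions}\label{S6}

The second-order conditions of \cite{HJT} for equality and inequality constraints extend to $C^1$ data when the limiting second-order subdifferential is evaluated at nearby points and directions. Whether critical directions alone suffice depends on the H\"older exponent of the gradients. For necessity, the exact threshold is $\alpha_m$, which rises from $\sqrt2-1$ towards $1/2$ with the number of minimal multiplier supports. For sufficiency, it is $1/2$.

Lemma \ref{L-arc} and Theorem \ref{T-suf}(b) rely on polyhedrality. We have not determined the thresholds for nonpolyhedral conic constraints.

\begin{thebibliography}{99}

\bibitem{AT} An, D.T.V., Tuyen, N.V.: On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions. arXiv:2412.19557

\bibitem{AXY} An, D.T.V., Xu, H.-K., Yen, N.D.: Fr\'echet second-order subdifferentials of Lagrangian functions and optimality conditions. SIAM J. Optim. \textbf{33} (2023)

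\bibitem{AY} An, D.T.V., Yen, N.D.: Optimality conditions based on the Fr\'echet second-order subdifferential. J. Global Optim. \textbf{81} (2021)

\bibitem{BE} Beck, A., Eldar, Y.C.: Sparsity constrained nonlinear optimization: optimality conditions and algorithms. SIAM J. Optim. \textbf{23} (2013)

\bibitem{BS} Bucher, M., Schwartz, A.: Second-order optimality conditions and improved convergence results for regularization methods for cardinality-constrained optimization problems. J. Optim. Theory Appl. \textbf{178} (2018)

\bibitem{CLY} Chieu, N.H., Lee, G.M., Yen, N.D.: Second-order subdifferentials and optimality conditions for $C^1$-smooth optimization problems. Appl. Anal. Optim. \textbf{1} (2017)

\bibitem{Cl} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{CC} Cominetti, R., Correa, R.: A generalized second-order derivative in nonsmooth optimization. SIAM J. Control Optim. \textbf{28} (1990)

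\bibitem{DL} DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)

\bibitem{GI} Ginchev, I., Ivanov, V.I.: Second-order optimality conditions for problems with $C^1$ data. J. Math. Anal. Appl. \textbf{340} (2008)

\bibitem{HSN} Hiriart-Urruty, J.-B., Strodiot, J.-J., Nguyen, V.H.: Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. Appl. Math. Optim. \textbf{11} (1984)

\bibitem{H} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards \textbf{49} (1952)

\bibitem{HJT} Huyen, L.T.T., Jiao, L., Tuyen, N.V.: Second-order optimality conditions for sparse differentiable optimization problems via limiting second-order subdifferentials. arXiv:2606.01998

\bibitem{HJT2} Huyen, L.T.T., Jiao, L., Tuyen, N.V.: Second-order optimality conditions for $C^{1,1}$ sparsity constrained optimization problems via disjunctive programming. arXiv:2611.09146

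\bibitem{JW} Jeyakumar, V., Wang, X.: Approximate Hessian matrices and second-order optimality conditions for nonlinear programming problems with $C^1$-data. J. Austral. Math. Soc. Ser. B \textbf{40} (1999)

\bibitem{KKMP} Khanh, P.D., Khoa, V.V.H., Mordukhovich, B.S., Phat, V.T.: Second-order subdifferential optimality conditions in nonsmooth optimization. arXiv:2312.16277

\bibitem{LPS} Ladas, G., Philos, Ch.G., Sficas, Y.G.: Sharp conditions for the oscillation of delay difference equations. J. Appl. Math. Simulation \textbf{2} (1989)

\bibitem{LMO} Levitin, E.S., Milyutin, A.A., Osmolovskii, N.P.: Conditions of high order for a local minimum in problems with constraints. Russian Math. Surveys \textbf{33} (1978)

\bibitem{M} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)

\bibitem{NZ} Nadi, M.T., Zafarani, J.: Second-order optimality conditions for constrained optimization problems with $C^1$ data via regular and limiting subdifferentials. J. Optim. Theory Appl. \textbf{193} (2022)

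\bibitem{PXF} Pan, L., Xiu, N., Fan, J.: Optimality conditions for sparse nonlinear programming. Sci. China Math. \textbf{60} (2017)

\bibitem{PR} Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. \textbf{8} (1998)

\end{thebibliography}

\end{document}
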